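# One Item Is Enough: Sharp Comparisons Between Worst-Slate Distances for MNLs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial logit models (MNLs) predict choices on many different subsets, or "slates", of a catalog. Recent work scores an MNL by its error on the worst slate, in either the $\ell_1$- or the $\ell_\infty$-norm. On a fixed slate of $n$ items these norms can differ by a factor of $n$, and the two resulting distances, $d_1$ and $d_\infty$, have been handled by separate algorithms. In this paper, we show that they are nearly proportional: any two MNLs satisfy $2d_\infty\le d_1\le\frac94 d_\infty$, whatever their weights and number of items. Both constants are optimal for every $n\ge4$. Thus the probability of a single item exposes $8/9$ of the worst total variation error. For events of at most $k$ items, we show that the optimal loss is a factor of $1+\frac{1+o(1)}{4k}$. In contrast, restricting to slates of at most $r$ items loses a factor of exactly $\frac{n-1}{r-1}$ in the worst case. Finally, for small errors, we determine within a factor of $9/8$ how misleading the worst pair can be for each ground-truth MNL.

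## 1 Introduction

Discrete choice models describe how a user picks one option from those on offer. The most widely used is the multinomial logit (Bradley and Terry, 1952; Luce, 1959). An MNL $M$ gives each item $i\in[n]$ a weight $w_i>0$. On a non-empty *slate* $S\subseteq[n]$, the winner falls in the *event* $T\subseteq S$ with probability
$$M_S(T)=\frac{w(T)}{w(S)},\qquad\text{where } w(T):=\sum_{i\in T}w_i .$$

**Two worst-slate distances.** A model can be accurate on the whole catalog and inaccurate on a smaller slate. For this reason, Chierichetti et al. (2026a) compare MNLs $M$ and $M'$ through
$$d_\infty(M,M'):=\max_S\|M_S-M'_S\|_\infty,\qquad d_1(M,M'):=\max_S\|M_S-M'_S\|_1 .$$
The first is the largest error on a single item. The quantity $d_{\rm TV}:=d_1/2$ is the largest error on an arbitrary event.

Chierichetti et al. (2026b) study how to compute these distances. They give a separate hardness proof for each, and additive $\varepsilon$-approximations that take time $O(n^2/\varepsilon^3)$ for $d_\infty$ and expected time $n^{O(1/\varepsilon^2)}$ for $d_1$. They also remark that their experiments look qualitatively the same under both distances. This suggests a basic question: *how far apart can $d_1$ and $d_\infty$ be?*

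Comparing the norms one slate at a time gives $2d_\infty\le d_1\le n\,d_\infty$, and to our knowledge no better general bound was known. On one slate the factor $n$ is attained, by spreading the error evenly over the items. We show that two MNLs cannot spread their disagreement in this way on all slates at once.

### 1.1 Contribution 1: Small Events Suffice

Our main result (Theorem 2.1) is the sharp inequality
$$2\,d_\infty(M,M')\;\le\; d_1(M,M')\;\le\;\tfrac94\, d_\infty(M,M').$$
Four items already force the constant $9/4$. The weights $(2+8\varepsilon,\varepsilon,1,1)$ and $(2,\varepsilon^2,1,1)$ give $d_\infty=\varepsilon+O(\varepsilon^2)$ and $d_1=\frac94\varepsilon+O(\varepsilon^2)$. We also find the asymptotically optimal constant for events of at most $k$ items (Theorem 2.2). The main inequality has three immediate consequences.

**Learning.** Any algorithm that outputs an MNL with $d_\infty$-error $\varepsilon$ has $d_1$-error at most $9\varepsilon/4$. The two learning problems are therefore equivalent up to a constant in the accuracy, on every instance and in every query model.

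**Evaluation.** Any estimate $\hat d\in[d_\infty-\varepsilon,d_\infty]$ certifies that $2\hat d\le d_1\le\frac94(\hat d+\varepsilon)$. Moreover, $d_1$ and $2d_\infty$ agree to within $12.5\%$ on every dataset, which accounts for the similarity seen in experiments.

**Revenue.** If prices lie in $[0,1]$, the predicted revenue of every slate is correct to within $\frac98 d_\infty$, however many products the slate contains.

### 1.2 Contribution 2: When Small Slates Suffice

Chierichetti et al. (2026b) find that the worst *pair* tracks the worst slate on their real datasets, although it need not do so in general. We show that the worst-case loss from using slates of size at most $r$ is exactly $\frac{n-1}{r-1}$ (Theorem 3.1).

For small errors, we then use the main inequality to describe the loss from using pairs in terms of the true weights alone (Theorem 3.2). This loss is $O(\log n)$ when the sorted weights have no large gaps.

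Related work and the omitted proofs appear in the appendices.

## 2 Witnessing the Error with Small Events

Throughout, $M$ and $M'$ have weights $w$ and $v$. Our main theorem is local: it finds its witness inside the given slate.

**Theorem 2.1.** *For any MNLs $M,M'$ on $[n]$ and any slate $S$, there are a slate $R\subseteq S$ and an item $i\in R$ such that*
$$|M_R(i)-M'_R(i)|\ge\tfrac49\,\|M_S-M'_S\|_1 .$$
*They can be found with $O(|S|^2)$ arithmetic operations. In particular, $2d_\infty\le d_1\le\frac94d_\infty$. For every $n\ge4$, neither constant can be improved.*

To interpolate between $d_\infty$ and $d_{\rm TV}$, define
$$d_{[k]}(M,M'):=\max_S\ \max_{T\subseteq S,\ |T|\le k}|M_S(T)-M'_S(T)|.$$
Let $C_k$ be the least constant such that $d_{\rm TV}\le C_k\,d_{[k]}$ for all $n$ and all MNLs. Theorem 2.1 says that $C_1=9/8$.

**Theorem 2.2.** *For every $k\ge1$,*
$$1+\frac1{4(k+\lceil\sqrt k\,\rceil)}\;\le\; C_k\;\le\;1+\frac1{4\sqrt{k(k+1)}} .$$

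### 2.1 From Two MNLs to Masses and Scores

Suppose that each item has a *mass* $m_i>0$ and a *score* $c_i\in\mathbb R$. Write $\bar c(I):=\sum_{i\in I}m_ic_i/m(I)$ for the average score of a non-empty set $I$.

A *split* is an ordered pair $(I,J)$ of disjoint non-empty sets. It is *$k$-small* if $\min\{|I|,|J|\}\le k$. It is a *sub-split* of $(A,B)$ if $I\subseteq A$ and $J\subseteq B$. Define
$$\psi(I,J):=\frac{m(I)}{m(J)}+\frac{m(J)}{m(I)}\ge2,\qquad F(I,J):=\frac{\bar c(I)-\bar c(J)}{2+\psi(I,J)} .$$

**Lemma 2.3.** *Fix $\delta>0$, and set $m_i=(w_i+v_i)/2$ and $c_i=(w_i-v_i)/(\delta m_i)$. For every split $(I,J)$, with $R=I\cup J$,*
$$M_R(I)-M'_R(I)=\delta\,F(I,J)\cdot\frac{m(R)^2}{w(R)v(R)} .$$
*The last factor is at least $1$, with equality when $w(R)=v(R)$.*

*Proof.* Multiplied by $w(R)v(R)$, the left-hand side becomes
$$w(I)v(J)-v(I)w(J)=\delta\, m(I)m(J)\big(\bar c(I)-\bar c(J)\big).$$
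Since $m(R)^2=m(I)m(J)(2+\psi(I,J))$, the identity follows. The last sentence is the AM–GM inequality. □

### 2.2 Shrinking One Side of a Split

We want to pass from an arbitrary split to a small one without losing much of $F$. It is easier to control the additive quantity
$$g(I,J):=\bar c(I)-\bar c(J)-\psi(I,J),\qquad\text{which satisfies}\qquad F=1+\frac{g-2}{2+\psi}. \tag{1}$$
We show the following (see Appendix B).

**Lemma 2.4.** *Let $\gamma_1=1/2$, and let $\gamma_k=1/\sqrt{k(k+1)}$ for $k\ge2$. For any masses and scores, every split $(A,B)$ has a $k$-small sub-split $(I,J)$ with $g(I,J)\ge g(A,B)-\gamma_k$.*

The idea is to start from a maximizer of $g$ and separate the $k$ heaviest items of one side. We then cut the other side at random, in the same proportion on average. The scores cancel in expectation, and the loss is governed by the variance of the cut. Reaching the exact value $\gamma_1=1/2$ takes an additional argument, which uses single items from both sides.

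*Proof of the upper bounds in Theorems 2.1 and 2.2.* Fix $S$ with $D:=\frac12\|M_S-M'_S\|_1>0$, and rescale the weights so that $w(S)=v(S)=1$. Let $T=\{i\in S: w_i>v_i\}$, and apply Lemma 2.3 with $\delta=D/(1+\gamma_k/4)$. This gives $F(T,S\setminus T)=1+\gamma_k/4$. By (1) and $\psi\ge2$, we get $g(T,S\setminus T)\ge2+\gamma_k$.

Lemma 2.4 now gives a $k$-small sub-split $(I,J)$ with $g(I,J)\ge2$, that is, $F(I,J)\ge1$. By Lemma 2.3, on the slate $R=I\cup J$,
$$M_R(I)-M'_R(I)=M'_R(J)-M_R(J)\ge\delta .$$
One of $I$ and $J$ has at most $k$ items, so $C_k\le1+\gamma_k/4$. For $k=1$ we have $\delta=\frac89D=\frac49\|M_S-M'_S\|_1$. □

The algorithm is in Appendix B.3, and the lower bounds are in Appendix C.

### 2.3 The Bound Fails for General Choice Models

A random utility model (RUM) draws a ranking of $[n]$ and selects the highest-ranked item of the slate. Every MNL is a RUM. Theorem 2.1 fails if even one of the two models is an arbitrary RUM.

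**Observation 2.5.** *For even $n$, there are an MNL $M$ and a RUM $P$ with $d_\infty(M,P)\le2/n$ and $d_1(M,P)\ge1$.*

*Proof.* Let $M$ be uniform, and let $H$ contain half of the items. The model $P$ ranks a uniform item of $H$ first and orders the others uniformly. Then
$$P_S(i)-M_S(i)=\frac2n\left(\mathbb 1[i\in H]-\frac{|S\cap H|}{|S|}\right).$$
This is always at most $2/n$ in absolute value, and it equals $\pm1/n$ on the full slate. □

## 3 Witnessing the Error with Small Slates

Theorem 2.1 shrinks the event, but the slate may remain large. We now determine the cost of shrinking the slate. Let $d_1^{\le r}$ and $d_\infty^{\le r}$ be the distances restricted to slates of at most $r$ items. For $r=2$ we write $d_1^{\rm pair}$ and $d_\infty^{\rm pair}$, so that $d_1^{\rm pair}=2d_\infty^{\rm pair}$. Both results of this section are proved in Appendix D.

**Theorem 3.1.** *For $2\le r\le n$ and $p\in\{1,\infty\}$, all MNLs on $[n]$ satisfy $d_p\le\frac{n-1}{r-1}\,d_p^{\le r}$. The factor is optimal.*

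The extremal example sets one heavy item against many light ones, with no items of intermediate weight. Intermediate items would help, because accuracy on pairs propagates along chains of similar weights.

To measure this effect, give the edge $\{i,j\}$ of the complete graph the length $\ell_{ij}:=(w_i+w_j)^2/(w_iw_j)$. Let $\rho$ be the resulting shortest-path metric, and define
$$\Gamma(M):=\max_{S}\ \max_{i\in S}\ M_S(i)\sum_{j\in S}M_S(j)\,\rho(i,j).$$

**Theorem 3.2.** *Fix an MNL $M$ on $n\ge2$ items, and let $v\to w$ through vectors not proportional to $w$. Then*
$$\limsup_{v\to w}\frac{d_\infty}{d_\infty^{\rm pair}}=\Gamma(M),\qquad \Gamma(M)\le\limsup_{v\to w}\frac{d_1}{d_1^{\rm pair}}\le\frac98\,\Gamma(M).$$
*If consecutive weights in sorted order are within a factor of $2$, then $\Gamma(M)\le14+9\log_2n$.*

For Elo ratings, the last hypothesis holds whenever consecutive ratings differ by at most $120$ points.

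## 4 Conclusions, Limitations, and Future Work

We showed that the two worst-slate distances between MNLs are proportional up to the optimal factor $9/8$. Checking single items therefore loses little, while checking only small slates can lose a factor linear in $n$.

**Limitations.** The witness is a sub-slate, so the argument applies to families of slates that are closed under taking subsets. It does not cover a mandatory outside option. The exact value of $C_k$ remains open for $k\ge2$. Theorem 3.2 concerns small errors in the worst direction, so it only partly explains why pairs perform well in experiments. It would also be interesting to know whether mixtures of a fixed number of MNLs satisfy an analogue of Theorem 2.1.

## References

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345, 1952.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. In *ICALP*, 2026a. arXiv:2601.04423.

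F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Beyond the full slate: Evaluating MNL algorithms on all slates. In *NeurIPS*, 2026b.

S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

G. B. Dantzig. Discrete-variable extremum problems. *Oper. Res.*, 5(2):266–288, 1957.

R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

## A Related Work

The closest work is that of Chierichetti et al. (2026a,b). The first paper introduces $d_1$ and $d_\infty$, and proves learning upper bounds for $d_1$ and lower bounds for $d_\infty$. Matching worst-case query complexities do not, however, compare the two distances on a given pair of models. The second paper treats evaluation, and our starting point is its formulation of $d_1$ as a maximum difference of two weight ratios.

Both papers give examples in which pairs underestimate $d_\infty$ by a factor of $\Omega(n)$ (2026a, Appendix F of the arXiv version; 2026b, Observation H.2). The example in Theorem 3.1 is a limiting form of the latter. The new parts of that theorem are the upper bound and the exact constant for every $r$.

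Another line of work bounds total variation by the Hilbert projective metric $\mathcal H=\max_{i,j}\ln\frac{w_iv_j}{w_jv_i}$. The sharp bound $\tanh(\mathcal H/4)$ of Cohen and Fausti (2023) applies on every slate. When the weight ratios are bounded, it relates $d_1$ to $d_\infty$ with a constant that depends on those ratios. In general, $\mathcal H$ can be arbitrarily large while $d_\infty$ is arbitrarily small.

Our proofs use three standard devices: interpolation between consecutive greedy prefixes, as in fractional Knapsack (Dantzig, 1957); averaging over single-item deletions; and distance functions as extremal Lipschitz functions.

## B Omitted Proofs from Section 2.2

In this section we prove Lemma 2.4. Replacing the given split by a sub-split that maximizes $g$, we may assume that
$$\Delta(I,J):=g(A,B)-g(I,J)\ge0$$
for every sub-split $(I,J)$ of $(A,B)$. Let $\gamma$ be the minimum of $\Delta$ over the $k$-small sub-splits. We must show that $\gamma\le\gamma_k$. If $(A,B)$ is $k$-small then $\gamma=0$, so assume that $|A|,|B|>k$.

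The function $g$ is unchanged if all masses are rescaled. It is also unchanged if the two sides are exchanged and the scores negated. We may therefore assume that $m(A)=1$, and that the $k$ heaviest items of $A$ carry at least as large a fraction of $m(A)$ as the $k$ heaviest items of $B$ do of $m(B)$. We use the following notation.

- $X$ consists of the $k$ heaviest items of $A$, and $U=A\setminus X$. Their masses are $x$ and $u=1-x$.
- $Y$ consists of the heaviest item of $B$, and $Q=B\setminus Y$. Their masses are $y$ and $q$, and $b=y+q=m(B)$.

All of these masses are positive. Put $s(I)=\bar c(A)-\bar c(I)$ and $t(J)=\bar c(J)-\bar c(B)$. Then
$$\Delta(I,J)=s(I)+t(J)+\psi(I,J)-b-\frac1b . \tag{2}$$
The function $\tau(J):=m(J)t(J)$, with $\tau(\varnothing)=0$, is additive and has $\tau(B)=0$. Similarly, $xs(X)+us(U)=0$.

### B.1 A Bound for Every $k$

**Claim B.1.** *We have $bq\le1$.*

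*Proof.* Let $J$ be $B$ without an item of largest score, and let $r=m(J)$. Then $q\le r<b$ and $t(J)\le0$. By (2),
$$0\le\Delta(A,J)\le r+\frac1r-b-\frac1b=(b-r)\left(\frac1{rb}-1\right).$$
Hence $bq\le br\le1$. □

**Claim B.2.** *Let $Z_1,Z_2\subseteq B$ be non-empty, with masses $z_1\le xb<z_2$. Then*
$$xb\,\gamma\;\le\;\frac{(xb-z_1)(z_2-xb)}{xu}\;-\;u\,\frac{xb-z_1}{z_2-z_1}\,\mathbb 1[Z_2=B]. \tag{3}$$

*Proof.* Let $\lambda=s(X)-s(U)$. For every real $z$,
$$zs(X)+(b-z)s(U)=\lambda(z-xb),\qquad \frac{z^2}x+\frac{(b-z)^2}u-b^2=\frac{(z-xb)^2}{xu}.$$
So, for a non-empty $Z\subsetneq B$ of mass $z$, equation (2) gives
$$z\,\Delta(X,Z)+(b-z)\,\Delta(U,B\setminus Z)=\lambda(z-xb)+\frac{(z-xb)^2}{xu}.$$
For $Z=B$, the same identity holds with $u$ in place of the second term on the left. Since $\Delta(X,Z)\ge\gamma$ and $\Delta\ge0$, in both cases
$$z\gamma\le\lambda(z-xb)+\frac{(z-xb)^2}{xu}-u\,\mathbb 1[Z=B].$$
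Choose $Z=Z_2$ with probability $\frac{xb-z_1}{z_2-z_1}$, and $Z=Z_1$ otherwise. Then $z$ has mean $xb$ and variance $(xb-z_1)(z_2-xb)$. Taking expectations gives (3). □

Sort $B$ by decreasing mass. The *greedy cut* takes $Z_1$ to be the longest prefix of mass at most $xb$, and $Z_2$ to be the next prefix. Our choice of sides ensures that $|Z_1|\ge k$, and $Z_2$ exists because $x<1$.

**Claim B.3.** *We have $\gamma\le\min\left\{\dfrac b{k+1},\ \dfrac qk,\ \dfrac b{8u}\right\}$.*

*Proof.* Use the greedy cut, and put $h=z_2-z_1$ and $\theta=h/z_2$. The set $Z_2$ contains the heaviest item of $B$ and at least $k$ others, all of mass at least $h$. Hence $z_2\ge y+kh$ and $h\le\min\{y,q/k\}$. It follows that
$$\theta\le\frac h{y+kh}\le\min\left\{\frac1{k+1},\frac q{kb}\right\}.$$

Since $\theta\le1/2$, the function $z\mapsto(xb-(1-\theta)z)z$ is decreasing for $z\ge xb$. Comparing its values at $z_2$ and $xb$ gives $(xb-z_1)z_2\le\theta(xb)^2$. Also, $z_2\le b$ implies $z_2-xb\le uz_2$. Substituting both bounds in (3) gives $\gamma\le\theta b$, which proves the first two bounds.

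For the third, $z_1\ge z_2/2$ and AM–GM give
$$(xb-z_1)(z_2-xb)\le\tfrac12(2xb-z_2)(z_2-xb)\le\tfrac18(xb)^2 .$$
Then (3) yields $\gamma\le b/(8u)$. □

Claims B.1 and B.3 give
$$\gamma^2\le\frac{bq}{k(k+1)}\le\frac1{k(k+1)} .$$
This proves Lemma 2.4 for $k\ge2$.

### B.2 The Sharp Bound for $k=1$

Let $k=1$, and suppose for contradiction that $\gamma>1/2$. By Claim B.3,
$$b>1,\qquad q>\tfrac12,\qquad u<\tfrac b4 .$$
We narrow down the parameters, and then show that $\tau(B)>0$.

**Step 1: $y>1/2$.** Suppose that $y\le1/2$. Then $b(b-\frac12)\le bq\le1$, so $b<4/3$ and $u<1/3$. For the greedy cut, write $z_2-xb=b\eta$, where $0<\eta\le u$. Since $z_2-z_1\le y\le1/2$ and $b>1$,
$$xb-z_1\le\tfrac12-\eta\le\tfrac12(1-\eta)^2 .$$
The function $\eta(1-\eta)^2$ is increasing on $[0,1/3]$, so $(xb-z_1)(z_2-xb)\le bux^2/2$. Now (3) gives $\gamma\le1/2$, a contradiction.

**Step 2: $b<5/4$.** By (2),
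$$y\,\Delta(A,Y)+q\,\Delta(A,Q)=1-2yq .$$
The left side exceeds $y/2>1/4$, because $(A,Y)$ is $1$-small. Also, $(2y-1)(2q-1)>0$ gives $2yq>b-\frac12$. Hence $b<5/4$. In particular, $y,q\in(\frac12,\frac34)$ and $u<5/16$.

**Step 3: $u<b-1$.** Let $Z_1$ be the heavier of $Y$ and $Q$, and let $Z_2=B$. The lighter of $Y$ and $Q$ has mass $r\in(\frac12,\frac b2]$. Since $ub<b^2/4<1/2$, we have $xb-z_1=r-ub>0$. So Claim B.2 applies and gives
$$\frac{xb}2<(r-ub)\left(\frac bx-\frac ur\right).$$
Both factors on the right are positive and increasing in $r$. Replacing $r$ by $b/2$, we obtain
$$1-u<(1-2u)\left(\frac b{1-u}-\frac{2u}b\right). \tag{4}$$
The right side of (4) is increasing in $b$. At $b=1+u$ it equals
$$\frac{(1-2u)(1+3u^2)}{1-u^2}=1-u-\frac{u(1-4u+7u^2)}{1-u^2}.$$
This is less than $1-u$, because $1-4u+7u^2$ is always positive. Hence $b>1+u$. In particular, $u<1/4$.

**Step 4: lower bounds on $\tau$.** Let $W\subseteq B$ have mass $r$. We claim that:

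- (a) $\tau(W)>r-\frac12$, if $W$ is a single item or $0<r\le\frac12$;
- (b) $\tau(W)>r-u$, if $0\le r\le\frac38$.

First let $W$ be a single item with $r\ge1/2$, so that $r\le y<1$. By (2) and $b+1/b\ge2$,
$$\tfrac12<\Delta(A,W)\le t(W)+r+\tfrac1r-2 .$$
Therefore $\tau(W)>\frac r2-(1-r)^2=(2-r)(r-\frac12)\ge r-\frac12$.

Next let $W$ be any set with $0<r\le1/2$. The inequality $\Delta(X,B)>1/2$ reads $s(X)>\frac12+\frac ub-\frac{bu}x$. Hence
$$-s(U)=\frac xu\,s(X)>\frac x{2u}+\frac xb-b .$$
We substitute this in $\Delta(U,W)\ge0$, and then use $u<1/4$ and $b<5/4$:
$$\tau(W)>r\left(\frac{1/2-r}u+\frac{2-u}b-\frac12\right)-u\;\ge\; r\left(\frac{29}{10}-4r\right)-u .$$
The last expression is at least $\frac9{10}r-\frac14\ge r-\frac12$, which completes (a). For $r\le3/8$ it is at least $r-u$. This proves (b), since the case $W=\varnothing$ is trivial.

**Step 5: the contradiction.** We partition $Q$ into a set $W_1$ covered by (a) and a set $W_2$ covered by (b). Recall that $q<3/4$.

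If $Q$ has an item of mass at least $1/2$, let $W_1$ be that item. The rest of $Q$ has mass below $1/4$.

Otherwise, sort $Q$ by decreasing mass and take the shortest prefix of mass at least $1/4$. This prefix is a single item or consists of items lighter than $1/4$, so its mass is below $1/2$. Its complement in $Q$ also has mass below $1/2$. Let $W_1$ be the heavier of these two parts, and let $W_2$ be the lighter, so that $m(W_2)<3/8$.

In both cases, Steps 3 and 4 give
$$0=\tau(Y)+\tau(W_1)+\tau(W_2)>\left(y-\tfrac12\right)+\left(m(W_1)-\tfrac12\right)+\big(m(W_2)-u\big)=b-1-u>0 .$$
This contradiction proves Lemma 2.4. □

### B.3 Finding the Witness

For $k=1$, the proof uses lower bounds on $\Delta$ for only a constant number of proper sub-splits:

- the split in Claim B.1;
- the splits in Claim B.2, for the greedy cut and for the cut of Step 3;
- $(A,Y)$, $(A,Q)$, $(A,W_1)$, $(U,W_1)$ and $(U,W_2)$, when they are defined.

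After sorting $S$ by mass once, we can construct and evaluate these with $O(|S|)$ operations.

The algorithm starts from $(T,S\setminus T)$, and stops if the current split is $1$-small. Otherwise it evaluates the list. If a listed split has a larger value of $g$, the algorithm moves to that split and repeats. If none does, the proof above shows that some listed $1$-small split has $\Delta\le1/2$, and the algorithm returns it. Each move removes an item, so the total cost is $O(|S|^2)$.

## C Lower Bound Constructions

Here we complete the proofs of Theorems 2.1 and 2.2. The inequality $2d_\infty\le d_1$ holds because the entries of $M_S-M'_S$ sum to zero. It is an equality when $w$ and $v$ differ in only one coordinate.

For the other direction, take any masses and non-constant scores. Set $w_i=m_i(1+\varepsilon c_i)$ and $v_i=m_i(1-\varepsilon c_i)$, which are positive for small $\varepsilon$. Lemma 2.3 with $\delta=2\varepsilon$ gives
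$$M_R(I)-M'_R(I)=2\varepsilon F(I,J)\,(1+O(\varepsilon^2)).$$
Since $F(J,I)=-F(I,J)$, it follows that
$$\lim_{\varepsilon\to0}\frac{d_{\rm TV}}{d_{[k]}}=\frac{\max F}{\max_{k\text{-small}}F}. \tag{5}$$

Let $N=k+\lceil\sqrt k\,\rceil$, let $L\ge1$ be an integer, and let $\eta\in(0,1)$. We use three kinds of items:

- one *large* item, of mass $N$ and score $4$;
- $N$ *unit* items, each of mass $1$ and score $0$;
- $L$ *tiny* items, each of mass $\eta/L$ and score $1/\eta$.

Write $\mu(I)=\sum_{i\in I}m_ic_i$. All scores are non-negative, so
$$F(I,J)=\frac{\mu(I)m(J)-\mu(J)m(I)}{m(R)^2}\le\frac{\mu(I)\,m(J)}{m(R)^2}.$$
If $J$ consists of the unit items and $I$ of all the others, then $F=(4N+1)N/(2N+\eta)^2$. This tends to $1+\frac1{4N}$ as $\eta\to0$.

Now consider a $k$-small split. If it contains only tiny items, then $F=0$. Otherwise $m(R)\ge1$, and there are three cases.

**Case 1:** The large item is not in $I$. Then $\mu(I)\le1$, so $F\le1/m(R)\le1$.

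**Case 2:** The large item is in $I$, and $|J|\le k$. Then $j:=m(J)\le k\le(N-j)^2$, so $F\le(4N+1)j/(N+j)^2\le1$.

**Case 3:** The large item is in $I$, and $|I|\le k$. Then $\mu(I)\le4N+\frac{k-1}L$ and $m(J)/m(R)^2\le\frac1{4N}$, so $F\le1+\frac{k-1}{4NL}$.

Letting $\eta\to0$ and $L\to\infty$ in (5) gives $C_k\ge1+\frac1{4N}$, as claimed.

For $k=1$ we have $N=2$, and all three cases give $F\le1$ for every $L$. Taking $L=n-3$ and $\eta\to0$ shows that $d_1/d_\infty$ comes arbitrarily close to $9/4$ for every $n\ge4$. □

## D Omitted Proofs from Section 3

*Proof of Theorem 3.1.* Let $S$ have $s\ge3$ items, let $T\subseteq S$, and rescale so that $w(S)=v(S)=1$. Write $e(S,T)=M_S(T)-M'_S(T)$. For every slate $R\subseteq S$,
$$w(R)v(R)\,e(R,T\cap R)=\sum_{i\in T\cap R}\ \sum_{j\in R\setminus T}(w_iv_j-v_iw_j).$$
Each term of the sum for $R=S$ survives exactly $s-2$ of the single-item deletions. Therefore
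$$(s-2)\,e(S,T)=\sum_{l\in S}(1-w_l)(1-v_l)\,e(S\setminus\{l\},T\setminus\{l\}).$$
The coefficients on the right are positive, and their sum is $s-2+\sum_l w_lv_l\le s-1$. So some $l\in S$ satisfies
$$|e(S\setminus\{l\},T\setminus\{l\})|\ge\frac{s-2}{s-1}\,|e(S,T)|.$$
Deleting an item does not enlarge the event. Hence $d_p^{\le s}\le\frac{s-1}{s-2}\,d_p^{\le s-1}$ for both $p=1$ and $p=\infty$. Multiplying over $s=r+1,\dots,n$ gives the bound.

For optimality, take $w=(1,\varepsilon,\dots,\varepsilon)$ and $v=(1,2\varepsilon,\dots,2\varepsilon)$. Slates without item $1$ have no error. A slate with item $1$ and $j$ other items has $\ell_\infty$-error $j\varepsilon+O(\varepsilon^2)$, and its $\ell_1$-error is twice that. The ratio $d_p/d_p^{\le r}$ therefore tends to $\frac{n-1}{r-1}$ as $\varepsilon\to0$. □

*Proof of Theorem 3.2.* Write $v_i=w_i(1+c_i)$, where $c\to0$ and $c$ is not constant. Then
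$$M'_S(i)-M_S(i)=\frac{M_S(i)\sum_{j\in S}M_S(j)(c_i-c_j)}{1+\sum_{j\in S}M_S(j)c_j}, \tag{6}$$
and the denominator is $1+o(1)$.

Let $\Lambda=\max_{i\ne j}|c_i-c_j|/\ell_{ij}$. Applied to pairs, (6) gives $d_\infty^{\rm pair}=(1+o(1))\Lambda$. Summing along a shortest path gives $|c_i-c_j|\le\Lambda\rho(i,j)$. Hence (6) also gives $d_\infty\le(1+o(1))\Lambda\,\Gamma(M)$.

Conversely, let $(S,i)$ attain $\Gamma(M)$, and set $c_j=\varepsilon\rho(i,j)$. The triangle inequality gives $\Lambda\le\varepsilon$, while (6) gives $d_\infty\ge(1-o(1))\,\varepsilon\,\Gamma(M)$. This proves the first statement. The second follows from Theorem 2.1 and $d_1^{\rm pair}=2d_\infty^{\rm pair}$.

Finally, suppose that consecutive weights are within a factor of $2$, and let $w_i\le w_j$. Among the paths from $i$ to $j$ in which each edge multiplies the weight by a factor in $[1,2]$, take one with the fewest edges. By minimality, any two consecutive edges multiply the weight by more than $2$. The path thus has at most $1+2\log_2(w_j/w_i)$ edges, each of length at most $9/2$. It follows that, for all $i$ and $j$,
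$$\rho(i,j)\le\tfrac92+9\,|\log_2(w_i/w_j)| .$$
Writing $p_j=M_S(j)$, and using that the entropy of $p$ is at most $\log_2 n$, we conclude that
$$p_i\sum_{j\in S}p_j\rho(i,j)\le\frac92+9\,p_i\log_2\frac1{p_i}+9\sum_{j\in S}p_j\log_2\frac1{p_j}\le14+9\log_2n. \qquad\square$$
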